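# The Exact Power of k Hypotheses for Learning with Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

On noisy data, a randomized combination of several hypotheses can predict better than a Minimum Disagreement hypothesis. We determine, for every $k$, exactly how much better $k$ hypotheses can be. Let $r=\lceil k/2\rceil$. Under malicious noise of rate $\eta$ the optimal error is $\frac{r+1}{2r}\cdot\frac{\eta}{1-\eta}$. Under adversarial label noise it is $\eta/(1-\binom{2r}{r}4^{-r})$. We also find the exact values for nasty noise, with and without knowledge of the distribution. In all four models the optimum is reached by solving at most $k$ weighted Minimum Disagreement problems. Unlimited computation does not yield a better combination of $k$ hypotheses, and $k$ calls of a Minimum Disagreement procedure do not yield a better rule of any form. In particular, three calls improve on the strategy based on three independent hypotheses, whose search problem we show to be NP-hard for a class where Minimum Disagreement is easy.

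*Key words:* Minimum Disagreement, Malicious Noise, Randomized Hypotheses, Oracle Complexity

## 1 Introduction

A learner who is given noisy data will usually choose a hypothesis that contradicts the data as rarely as possible. This is the Minimum Disagreement strategy, also called empirical risk minimization. If each example is supplied by an adversary with probability $\eta$, the strategy has error about $\eta/(1-\eta)$. No deterministic prediction rule does better [11].

Cesa-Bianchi, Dichterman, Fischer, Shamir and Simon [5] discovered that a few hypotheses and a coin do better. Their algorithm looks for up to three good hypotheses whose mistakes hardly overlap, and it lowers the error by the factor $6/7$. They also showed that the factor $1/2$ cannot be beaten. Fischer and Klasner [8] isolated the search step as the *3-hypotheses-problem* (3-HP). They observed that it is at least as hard as Minimum Disagreement, and solved it for classes that can be enumerated on the sample. Two questions lie behind this work. How much can be gained from three, or from $k$, hypotheses? And how much more than one Minimum Disagreement computation does the gain cost?

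The limit of many hypotheses was settled recently. Blanc [1] showed that the factor $1/2$ can be approached, and he found the corresponding limits for nasty noise, for label noise, and for nasty noise with a known distribution. To come within $\Delta$ of the limit, his learners call a Minimum Disagreement procedure $O(1/\Delta)$ times for malicious and nasty noise, and $O(1/\Delta^2)$ times for label noise. For a known distribution, Klivans, Stavropoulos, Tikhonov and Vasilyan [12] showed that polynomially many calls suffice. We know of no earlier matching lower bound on the number of calls, and of no tight error bound for any finite $k\ge3$.

Here we answer both questions exactly, for every $k$ and in all four models. The best guarantee that any $k$ hypotheses can offer is reached by a greedy algorithm with at most $k$ calls. For three hypotheses and malicious noise the right factor is $3/4$.

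Several ingredients have predecessors. From [1] we take the plan of proving an inequality on the sample for all possible targets at once, by means of weighted Minimum Disagreement. The extra error $\eta$ paid in passing from malicious to nasty noise appears in [1,2]. Our algorithm resembles Schapire's boosting step [13] when $k=3$, and Freund's boost-by-majority [9] in general. The weights for label noise are those of Cover's predictor [6]. The lower bounds use indistinguishable targets, as in [11].

## 2 Definitions and Statement of the Result

Let $X$ be a universe and $\mathcal H$ a class of hypotheses $H:X\to\{0,1\}$, with the usual measurability assumptions. For a sample $S=(\langle x_i,\ell_i\rangle)_{i=1,\dots,m}$ put $\mathrm E_S(H):=\{i\mid H(x_i)\ne\ell_i\}$ and $\mathrm{dis}_S(H):=|\mathrm E_S(H)|$.

A *call* submits finitely many labeled examples with nonnegative weights. It returns a hypothesis in $\mathcal H$ whose mistakes have minimum total weight. A *black-box learner* has access to $\mathcal H$ only through calls, but it may evaluate the returned hypotheses everywhere.

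A *rule* is a function $F:X\to[0,1]$, where $F(x)$ is the probability of predicting 1. It is a *$k$-rule* if $F=\Phi(H_1,\dots,H_k)$ for some $H_t\in\mathcal H$ and some $\Phi:\{0,1\}^k\to[0,1]$. The learner may choose $\Phi$ after seeing the data. For a target $C\in\mathcal H$ and a distribution $D$ on $X$, let
$$\mathrm{err}(F):=\mathbb E_{x\sim D}|F(x)-C(x)|.$$

Points $x_1^\circ,\dots,x_m^\circ$ are drawn independently from $D$ and labeled by $C$. An adversary alters the examples at a set $Z$ of positions, and the learner receives the result $S$. We consider the following models [11,4,1].

- **(M)** *Malicious noise.* Each position belongs to $Z$ with probability $\eta$, independently of everything else. The replacements are arbitrary.
- **(N)** *Nasty noise.* The adversary also chooses $Z$, after seeing the clean sample. The marginal distribution of $|Z|$ must be $\mathrm{Bin}(m,\eta)$.
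- **(L)** *Label noise.* As (N), but only labels may be altered.
- **(K)** *Known distribution.* As (N), but the learner knows $D$. Our algorithm only needs $m$ further unlabeled points from $D$.

A learner *achieves $(\varepsilon,\delta)$* if $\Pr[\mathrm{err}(F)>\varepsilon]\le\delta$ for every target, distribution and adversary.

For $k\ge1$ let $r:=\lceil k/2\rceil$ and
$$\rho:=\frac{r+1}{2r},\qquad \beta:=\binom{2r}{r}4^{-r},\qquad \sigma:=\frac1{1-\beta},$$
$$e_k(\eta):=\begin{cases}\rho\,\eta/(1-\eta)&\text{in (M),}\\ (1+\rho)\,\eta&\text{in (N),}\\ \sigma\,\eta&\text{in (L) and (K).}\end{cases}$$

| $k$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho$ | 1 | 3/4 | 2/3 | 5/8 | 1/2 |
| $\sigma$ | 2 | 8/5 | 16/11 | 128/93 | 1 |

The first column gives the classical bounds of [11,4], and the last one gives those of [1]. Since a fair coin has error $1/2$, we assume throughout that $0<e_k(\eta)\le1/2$.

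**Theorem 1** *The following holds in each of the four models.*

*(1) Let $\varepsilon=e_k(\eta)+\Delta$ with $\Delta>0$, and let $0<\delta\le1/2$. There is a black-box learner which makes at most $k$ calls, outputs a $k$-rule, and achieves $(\varepsilon,\delta)$ for every class of VC-dimension at most $d$, where $d\ge1$. It uses $O((kd\log(k+1)+\log(1/\delta))/\Delta^2)$ examples.*

*(2) Let $\varepsilon<e_k(\eta)$ and $\delta<1/(k+1)$. There is a class of at most $k+2$ hypotheses for which no learner that outputs $k$-rules achieves $(\varepsilon,\delta)$, whatever its sample size and running time.*

*(3) For $\varepsilon,\delta$ as in (2) and every $m$, there is a finite universe on which no black-box learner with $m$ examples and $k$ calls achieves $(\varepsilon,\delta)$ for all classes of at most $k+2$ hypotheses. Here the learner may output any rule.*

Part (1) is proved in Sections 3 and 4, and parts (2) and (3) in Section 5.

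## 3 A General Solution

We choose $H_1,\dots,H_{2r-1}$ one after the other. At every point $x$ we regard the values $H_t(x)$ as votes in a race, which ends when one label has $r$ votes.

Let $a_t(x,\ell)$ be the number of votes that label $\ell$ still needs before round $t$. Initially $a_1(x,\ell)=r$. The point $x$ is *open* in round $t$ if both of its counters are positive. In that case round $t$ lowers the counter of the label $H_t(x)$ by one. Otherwise the counters stay as they are. After $2r-1$ rounds no point is open.

A *potential* is a symmetric function $P:\{0,\dots,r\}^2\to[0,1]$ which is nondecreasing in both arguments and satisfies $P(a,0)=0$ and $P(r,r)=1$. If $x$ is open in round $t$, put
$$w_t(x,\ell):=P(a,b)-P(a,b-1),\qquad\text{where } a=a_t(x,\ell),\ b=a_t(x,1-\ell).$$
Otherwise put $w_t(x,\ell):=0$. These weights are nonnegative and depend only on $H_1,\dots,H_{t-1}$. Further let
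$$A(x,\ell):=\sum_{t:\,H_t(x)\ne\ell}w_t(x,\ell),\qquad B(x,\ell):=\sum_{t:\,H_t(x)=\ell}w_t(x,\ell).$$

The algorithm does not need to know $\eta$.

> **Race($P$)**
>
> For $t=1,\dots,2r-1$: give each $\langle x_i,\ell_i\rangle$ the weight $w_t(x_i,\ell_i)$ and obtain $H_t$ by a call.
>
> Output $F(x):=A(x,0)$.

**Lemma 2** *(1) However $H_1,\dots,H_{2r-1}$ are chosen, $F$ is a $(2r-1)$-rule, and $|F(x)-\ell|=A(x,\ell)$ for all $x$ and $\ell$.*

*(2) If they are chosen by Race($P$), then every $C\in\mathcal H$ satisfies*
$$\sum_{i\notin \mathrm E_S(C)}A(x_i,\ell_i)\ \le\ \sum_{i\in \mathrm E_S(C)}B(x_i,\ell_i).\tag{1}$$

**Proof.** The number $P(a_t(x,0),a_t(x,1))$ starts at 1 and ends at 0. By the symmetry of $P$, it drops in round $t$ by exactly $w_t(x,1-H_t(x))$. Hence $A(x,0)+A(x,1)=1$. Both terms are nonnegative functions of the votes at $x$, which proves the first part.

In every round the weighted disagreement of $H_t$ is at most that of $C$. Therefore
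$$\sum_i\sum_t w_t(x_i,\ell_i)\big(\mathbf 1[H_t(x_i)\ne\ell_i]-\mathbf 1[C(x_i)\ne\ell_i]\big)\le0 .$$
The inner sum equals $A(x_i,\ell_i)$ if $C(x_i)=\ell_i$, and it equals $-B(x_i,\ell_i)$ otherwise. *Q.E.D.*

## 4 Optimal Solutions for the Four Models

Two potentials suffice. The first one serves for (M) and (N).

**Theorem 3** *Let $P(a,b)=ab/r^2$. For every sample $S$ and every $C\in\mathcal H$, the output of Race($P$) satisfies*
$$\sum_{i\notin \mathrm E_S(C)}|F(x_i)-C(x_i)|\le\rho\cdot\mathrm{dis}_S(C).$$

**Proof.** At an open point $w_t(x,\ell)=a_t(x,\ell)/r^2$. This counter drops in every round that contributes to $B(x,\ell)$. Hence
$$B(x,\ell)\le\frac{r+(r-1)+\dots+1}{r^2}=\rho,$$
and Lemma 2 gives the claim. *Q.E.D.*

**Remark.** After scaling, the weights are integers of size at most $r$. So each call is an unweighted Minimum Disagreement problem on at most $rm$ examples. For three hypotheses the algorithm reads as follows.

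1. $H_1$ minimizes the disagreement on $S$.
2. $H_2$ minimizes it when the examples misclassified by $H_1$ count twice.
3. $H_3$ minimizes it on the examples where $H_1$ and $H_2$ differ.

If $H_1(x)=H_2(x)$, predict this label. Otherwise follow $H_1$ with probability $3/4$ if $H_3(x)=H_1(x)$, and toss a fair coin if not.

We now define the potential for (L) and (K). Let $T_a$ and $T'_b$ be the $a$-th and $b$-th arrival times of two independent Poisson processes of rate 1, with $T_0=T'_0=0$. Put
$$G(a,b):=\mathbb E\min\{T_a,T'_b\}=\int_0^\infty\Pr[T_a>s]\,\Pr[T'_b>s]\,ds .$$
Let $a,b\ge1$. The difference $\Pr[T'_b>s]-\Pr[T'_{b-1}>s]$ equals $\varphi_b(s):=e^{-s}s^{b-1}/(b-1)!$, which is the density of $T'_b$. Thus
$$G(a,b)-G(a,b-1)=\Pr[T'_b<T_a]=:p(a,b),\qquad p(a,b)+p(b,a)=1.\tag{2}$$
The arrivals of the merged process are assigned to the two processes by independent fair coins. So $p(a,b)=\Pr[\mathrm{Bin}(a+b-1,\frac12)\ge b]$. Using $s\varphi_r(s)=r\varphi_{r+1}(s)$ we get
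$$G(r,r)=2\int_0^\infty s\varphi_r(s)\Pr[T_r>s]\,ds=2r\,p(r,r+1)=r(1-\beta).$$
Hence $P^*:=\sigma G/r$ is a potential. By (2), its weights satisfy $w_t(x,0)+w_t(x,1)=\sigma/r$ at every open point.

Let $v(x,\ell)\in[0,1]$ be the number of votes that $\ell$ receives while $x$ is open, divided by $r$. Summing the last identity over these votes gives
$$B(x,\ell)+A(x,1-\ell)=\sigma\,v(x,\ell).\tag{3}$$

For (K) we use additional unlabeled points $u_1,\dots,u_m$. In the *modified race*, call $t$ consists of

- each $\langle x_i,\ell_i\rangle$, with weight $w_t(x_i,0)+w_t(x_i,1)$;
- each $\langle u_i,0\rangle$ and $\langle u_i,1\rangle$, with weights $w_t(u_i,0)$ and $w_t(u_i,1)$.

The potential is $P^*$, and the output is again $F=A(\cdot,0)$.

**Theorem 4** *Let $C\in\mathcal H$.*

*(1) For every sample $S$, the output of Race($P^*$) satisfies*
$$\sum_{i=1}^m|F(x_i)-C(x_i)|\le\sigma\cdot\mathrm{dis}_S(C).$$

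*(2) Suppose $\langle x_i,\ell_i\rangle=\langle x_i^\circ,C(x_i^\circ)\rangle$ for all $i\notin Z$. With $f(x):=v(x,1-C(x))$, the output of the modified race satisfies*
$$\sum_{i=1}^m|F(u_i)-C(u_i)|\le\sigma|Z|+\frac\sigma2\sum_{i=1}^m\big(f(u_i)-f(x_i^\circ)\big).$$

**Proof.** For $i\in\mathrm E_S(C)$ we have $|F(x_i)-C(x_i)|=A(x_i,1-\ell_i)$. Add these terms to both sides of (1). By (3), each $i\in\mathrm E_S(C)$ then contributes at most $\sigma$ on the right. This proves the first part.

For the second part, sum over $t$ the weighted disagreement of $H_t$ minus that of $C$. The total is at most 0. We compute the contribution of each example.

Let $c=C(u_i)$. As in Lemma 2, and by (3), the two examples at $u_i$ contribute
$$A(u_i,c)-B(u_i,1-c)=2|F(u_i)-C(u_i)|-\sigma f(u_i).$$

The example $\langle x_i,\ell_i\rangle$ contributes only in rounds where $x_i$ is open and $H_t(x_i)\ne C(x_i)$. Its total contribution is $\sigma f(x_i)$ if $\ell_i=C(x_i)$, and $-\sigma f(x_i)$ otherwise. For $i\notin Z$ this equals $\sigma f(x_i^\circ)$. For $i\in Z$ it is at least $-\sigma\ge\sigma f(x_i^\circ)-2\sigma$. Adding up and dividing by 2 gives the claim. *Q.E.D.*

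It remains to pass from the sample to $D$. We use three standard facts, see [3]. Let $\hat{\mathbb E}$ denote the average over $q$ independent points $z_i$ from $D$. For a family $\mathcal G$ of functions let $R_q(\mathcal G):=\mathbb E\sup_{g\in\mathcal G}\frac1q\sum_i\xi_ig(z_i)$, where the $\xi_i$ are independent random signs.

- **(U1)** If the functions take values in $[0,1]$, then with probability at least $1-\delta$ all of them satisfy $|\mathbb Eg-\hat{\mathbb E}g|\le2R_q(\mathcal G)+O(\sqrt{\log(1/\delta)/q})$.
- **(U2)** A family of indicator functions of VC-dimension at most $V$ has $R_q=O(\sqrt{V/q})$. Composing any family with a fixed 1-Lipschitz function does not increase $R_q$.
- **(U3)** For such a family of indicator functions, with probability at least $1-\delta$ all members satisfy $\mathbb Eg\le\hat{\mathbb E}g+\sqrt{\alpha\,\mathbb Eg}$, where $\alpha=O((V\log(2q)+\log(1/\delta))/q)$.

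The next theorem contains part (1) of Theorem 1.

**Theorem 5** *Let $\mathcal H$ have VC-dimension at most $d$, and let $V:=kd\log(k+1)$. Use the algorithm of Theorem 3 in (M) and (N), Race($P^*$) in (L), and the modified race in (K). With probability at least $1-\delta$,*
$$\mathrm{err}(F)\le e_k(\eta)+O\Big(\sqrt{(V+\log(1/\delta))/m}\Big).$$
*In (M), (N) and (L) the last term may be replaced by $O(\sqrt{\eta\alpha}+\alpha)$, where $\alpha=(V\log(2m)+\log(1/\delta))/m$. In (M) and (N) it may also be replaced by $O(\sqrt{(d+\log(1/\delta))/m})$, which does not depend on $k$.*

**Proof.** Let $\zeta:=|Z|/m$. By Bernstein's inequality, with probability at least $1-\delta/4$,
$$\zeta\le\eta+O\big(\sqrt{\eta\log(1/\delta)/m}+\log(1/\delta)/m\big).$$
We may assume that the claimed deviation is below a small constant, since otherwise there is nothing to prove. As $\eta\le1/2$, this gives $\zeta\le3/4$.

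We have $\mathrm E_S(C)\subseteq Z$. So Theorems 3 and 4 bound the average of $|F-C|$ as follows.

| Model | Average taken over | Bound |
|---|---|---|
| (M) | $x_i^\circ$, $i\notin Z$ | $\rho\zeta/(1-\zeta)$ |
| (N) | all $x_i^\circ$ | $\rho\zeta+\zeta$ |
| (L) | all $x_i^\circ$ | $\sigma\zeta$ |
| (K) | all $u_i$ | $\sigma\zeta+\frac{\sigma}{2m}\sum_i(f(u_i)-f(x_i^\circ))$ |

Each average is over $q\ge m/4$ independent points from $D$. In (M) this holds conditionally on $Z$.

Both $|F-C|$ and $f$ have the form $g=\Psi(H_1,\dots,H_{2r-1},C)$ with a fixed $[0,1]$-valued function $\Psi$. Fix $C$ and let the $H_t$ and $s$ vary. By Sauer's lemma, the sets $\{g>s\}$ have at most $(2^{k+1}+1)(en/d)^{kd}$ traces on $n\ge d$ points. Their VC-dimension is therefore $O(V)$.

Since $g=\int_0^1\mathbf 1[g>s]\,ds$, facts (U1) and (U2) bound $|\mathbb Eg-\hat{\mathbb E}g|$ uniformly by $O(\sqrt{(V+\log(1/\delta))/m})$. Apply this to $|F-C|$, and in (K) also to $f$ on both sets of points. As $\sigma\le2$, the first bound follows.

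Integrating (U3) over $s$ and using Jensen's inequality gives $\mathbb Eg\le\hat{\mathbb E}g+O(\sqrt{\alpha\,\mathbb Eg})$. Hence $\mathbb Eg\le\hat{\mathbb E}g+O(\sqrt{\alpha\,\hat{\mathbb E}g}+\alpha)$. For $g=|F-C|$ the first three rows of the table give $\hat{\mathbb E}g=O(\eta+\alpha)$, and the second bound follows.

For the third bound let $\Sigma_t:=H_1+\dots+H_t$. With the potential $ab/r^2$, the number $r^2F(x)$ counts the pairs $(i,j)\in\{1,\dots,r\}^2$ for which label 1 gets $j$ votes before label 0 gets $i$ votes. Indeed, a vote for 1 in an open round $t$ accounts for exactly $a_t(x,0)$ such pairs. A pair is counted if and only if $\Sigma_{i+j-1}(x)\ge j$. Grouping the pairs by $t=i+j-1$ gives
$$F=r^{-2}\sum_{t=1}^{2r-1}\psi_t(\Sigma_t)$$
with fixed 1-Lipschitz functions $\psi_t$. By (U2), the family of all such $F$ has
$$R_q\le r^{-2}\sum_{t=1}^{2r-1} t\,R_q(\mathcal H)\le2R_q(\mathcal H)=O(\sqrt{d/q}).$$
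The functions $|F-C|=C+(1-2C)F$ have the same $R_q$, and (U1) applies. *Q.E.D.*

**Remark.** For $k=3$ in (M), the second bound gives any error $\varepsilon\ge(\frac34+\gamma)\frac{\eta}{1-\eta}$, for fixed $\gamma>0$, from order $d/\varepsilon$ examples up to logarithmic factors. This is the sample size at which [5] obtains $6/7$.

## 5 Matching Lower Bounds

Fix $r$, and let $n:=2r+1$ and $e^*:=e_{2r}(\eta)\le1/2$. The universe is $X_0:=\{0,1\}^n\cup\{*\}$. The hypotheses are the single features $C_j(z):=z_j$, with $C_j(*):=0$. A rule *ignores* $j$ if its value on the cube never changes when $z_j$ is flipped.

**Lemma 6** *In each model there are distributions $D_1,\dots,D_n$ on $X_0$ and a distribution $Q$ of labeled examples with the following properties for target $C_j$ and distribution $D_j$.*

*(1) The adversary can turn the sample into $m$ independent draws from $Q$, by treating each example separately.*

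*(2) Every rule that ignores $j$ has error at least $e^*$.*

*In (L) and (K) all $D_j$ are equal, and they give the same mass to all points of the cube.*

**Proof.** Let $\mathrm{maj}(z)$ be the majority bit of $z$, and let $\mathrm{maj}(*):=0$. Under $Q$ the label will always be $\mathrm{maj}(z)$. If $F$ ignores $j$, and $z,z'$ differ exactly in position $j$, then
$$|F(z)-z_j|+|F(z')-z'_j|=1.\tag{4}$$

*Models (L) and (K).* Let $D_j$ spread mass $2e^*$ uniformly over the cube and put the rest on $*$. The adversary relabels all examples by $\mathrm{maj}$.

For a uniform point of the cube, the positions other than $j$ are tied with probability $\beta$, and then $z_j=\mathrm{maj}(z)$. If they are not tied, then $z_j\neq\mathrm{maj}(z)$ with probability $1/2$. So each label is changed independently with probability $e^*(1-\beta)=\eta$. By (4), a rule that ignores $j$ has error at least $e^*$.

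For the other two models we need the following uniform distributions:

- $W$, on the vectors with $r$ or $r+1$ ones;
- $W_j^+$, on those among them with $z_j=\mathrm{maj}(z)$;
- $W_j^-$, on those among them with $z_j\ne\mathrm{maj}(z)$;
- $O$, on the two constant vectors;
- $I_j$, on the two vectors in which $z_j$ differs from all other bits.

Let $\mu:=2\rho\eta=\eta(r+1)/r$. Since $W=\frac{r+1}nW_j^++\frac rnW_j^-$, we have
$$(\mu+\eta)W=\mu W_j^++\eta W_j^-.$$
Let $Q$ be $(\mu+\eta)W+(1-\mu-\eta)O$, labeled by $\mathrm{maj}$.

The support of $W_j^+$ consists of all vectors with exactly $r$ ones outside position $j$. By (4), a rule that ignores $j$ has error $1/2$ under $W_j^+$.

*Model (M).* Here $e^*\le1/2$ means $1-\mu-\eta\ge0$. Put
$$D_j:=\frac{\mu W_j^++(1-\mu-\eta)O}{1-\eta}.$$
The adversary inserts points from $W_j^-$ labeled by $\mathrm{maj}$, which produces $Q$. The error is at least $\mu/(2(1-\eta))=e^*$.

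*Model (N).* Here $e^*\le1/2$ means $1-\mu-\eta\ge\eta$. Put
$$D_j:=\mu W_j^++\eta I_j+(1-\mu-\eta)O.$$
The adversary replaces every example from $I_j$ by a point from $W_j^-$ labeled by $\mathrm{maj}$. This produces $Q$, and $|Z|$ has the required distribution.

Each of the two points of $I_j$ has mass $\eta/2$. It differs only in position $j$ from a constant vector, whose mass is at least $\eta/2$. By (4) these two pairs add at least $\eta$ to the error. The total is at least $\mu/2+\eta=e^*$. *Q.E.D.*

**Theorem 7** *Let $k\le2r$. The following holds in each model.*

*(1) For every learner that outputs $k$-rules over $\{C_1,\dots,C_n\}$, some target, distribution and adversary force error at least $e^*$ with probability at least $1-k/n$.*

*(2) For all $m$ and $\gamma>0$ there is a finite universe with the following property. For every black-box learner with $m$ examples and $k$ calls, some class of $n$ hypotheses, target, distribution and adversary force error at least $e^*-\gamma$ with probability at least $1-k/n-\gamma$.*

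**Proof.** In the $n$ situations of Lemma 6 the output of the learner has the same distribution. Every $k$-rule ignores at least $n-k$ positions. So some $j$ is ignored with probability at least $1-k/n$, which proves the first part.

For the second part we hide the features behind random masks. Let $X:=\{1,\dots,q\}\times X_0$, where $q$ is chosen below. Draw $s_1,\dots,s_q\in\{0,1\}^n$ independently and uniformly, and regard them as the rows of a matrix $s$. With the convention $*\oplus s_\nu=*$, define
$$C_j^s(\nu,z):=C_j(z\oplus s_\nu).$$
This hypothesis depends only on column $j$ of $s$. Calls break ties in favor of the smallest index.

Let $D_j^s$ be the distribution of $(\nu,z\oplus s_\nu)$, where $\nu$ is uniform and $z\sim D_j$. The adversary of Lemma 6 acts on $z$ and leaves $\nu$ unchanged. For given $s$, the distribution of the whole run is then the same for all $j$. In (K), moreover, $D_j^s$ depends neither on $j$ nor on $s$.

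Fix the coins of the learner, an index $j$, a sample $S$, and indices $j_1,\dots,j_k\ne j$. Let $F$ be the output on $S$ when the answers are $C^s_{j_1},\dots,C^s_{j_k}$. If there is no output, let $F:=0$. Condition on all columns of $s$ except column $j$. This determines $F$. Its error for $C_j^s$ and $D_j^s$ is the average of the numbers
$$Y_\nu:=\mathbb E_{z\sim D_j}\,|F(\nu,z\oplus s_\nu)-C_j(z)|\in[0,1].$$
Each $Y_\nu$ depends only on the bit $s_{\nu,j}$, so the $Y_\nu$ are independent.

Averaging $z\mapsto F(\nu,z\oplus s_\nu)$ over this bit gives a rule on $X_0$ that ignores $j$. The error is an affine function of the rule, so Lemma 6 yields $\mathbb EY_\nu\ge e^*$. By Hoeffding's inequality, the error is below $e^*-\gamma$ with probability at most $\exp(-2q\gamma^2)$.

There are at most $n^{k+1}(2q(2^n+1))^m$ choices of $j,S,j_1,\dots,j_k$. This is polynomial in $q$. Choose $q$ so large that the union bound is at most $\gamma$. Then, with probability at least $1-\gamma$ over $s$ and the coins, the actual output has error at least $e^*-\gamma$ for every $j$ whose hypothesis was not returned.

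Finally choose $j$ uniformly. It is independent of $s$ and of the run, so its hypothesis is not returned with probability at least $1-k/n$. Averaging gives a fixed pair $(s,j)$ with the claimed property. *Q.E.D.*

For $r=\lceil k/2\rceil$ we have $e^*=e_k(\eta)$, $n\le k+2$ and $1-k/n\ge1/(k+1)$. Taking $\gamma$ small proves parts (2) and (3) of Theorem 1.

**Remark.** Fix $\eta$ with $\lim_k e_k(\eta)<1/2$, and let $\Delta\to0$. Since $\beta\sim(\pi r)^{-1/2}$, the number of hypotheses, and of calls, that suffices to come within $\Delta$ of the limit is asymptotic to
$$\frac{\eta}{(1-\eta)\Delta}\ \text{ in (M)},\qquad \frac\eta\Delta\ \text{ in (N)},\qquad \frac2\pi\Big(\frac\eta\Delta\Big)^2\ \text{ in (L) and (K)}.$$
Apply Theorem 7 with the largest $r$ for which $e_{2r}(\eta)$ exceeds the limit by more than $\Delta$. It shows that $1-\delta-o(1)$ times this number is necessary, for every fixed $\delta<1$.

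## 6 Discussion

Our algorithms never solve the 3-HP. One may ask whether that problem could itself be reduced to Minimum Disagreement. Its first task is to decide whether there are three hypotheses with $\mathrm{dis}_S\le\varepsilon m$ whose error sets pairwise share at most $\lambda m$ positions [8]. Unless P = NP, there is no such reduction.

**Theorem 8** *There is a class for which weighted Minimum Disagreement is solvable in polynomial time and the 3-HP is NP-hard.*

**Proof.** The universe consists of the pairs $(\Gamma,e)$, where $\Gamma$ is a cubic graph and $e$ is an edge of $\Gamma$ or the symbol $*$. The class contains the zero function and, for every perfect matching $M$ of every $\Gamma$, the indicator function of $\{(\Gamma,e)\mid e\in M\cup\{*\}\}$.

Hypotheses whose graph does not occur in a sample act on it like the zero function. So a call amounts to one minimum weight perfect matching problem for each graph that occurs. This takes polynomial time [7].

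Now let $\Gamma$ have $2q$ vertices. Take each edge of $\Gamma$ once with label 0, and take $(\Gamma,*)$ exactly $q+1$ times with label 1. Put $\varepsilon=q/m$ and $\lambda=1/(2m)$. The hypotheses with disagreement at most $\varepsilon m$ are precisely the perfect matchings of $\Gamma$. Two of them are independent if and only if they are disjoint. Hence a triple exists if and only if $\Gamma$ is 3-edge-colorable, which is NP-complete to decide [10]. *Q.E.D.*

Fischer and Klasner showed that the Minimum Disagreement hypothesis need not belong to any solution of the 3-HP. For the learning task this obstacle disappears, because the race may start from any such hypothesis. For intervals, each call is a maximum subarray problem on the sorted sample. So the factor $3/4$ is reached in time $O(m\log m)$, whereas their solution of the 3-HP takes time $O(m^4)$ and yields $6/7$.

Theorem 4 also gives the sharp constant in the regularity lemma of Trevisan, Tulsiani and Vadhan [14] for Boolean tests, if one counts the tests used and allows them to be combined arbitrarily. Let $X$ be finite and $g:X\to[-1,1]$. Give $\langle x,1\rangle$ and $\langle x,0\rangle$ the masses $D(x)(1+g(x))/2$ and $D(x)(1-g(x))/2$. The proof of Theorem 4(1) applies unchanged to this weighted sample. It shows that $h:=(2F-1)/\sigma$ satisfies
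$$\mathbb E_D[(g-h)(2C-1)]\le\beta\qquad\text{for all }C\in\mathcal H.$$
In general no function of $2r$ tests does better. The majority of $2r+1$ random signs has correlation $\beta$ with each of them, while $h$ has correlation 0 with a sign that it ignores.

Theorem 1 concerns the worst class and guarantees that hold with high confidence. Particular classes may need fewer hypotheses. We have not determined the exact value of $k$ calls when only the expected error counts, and we do not claim that our sample sizes in (L) and (K) are optimal.
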